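# How Much Stepsize Acceleration Survives Gradient Shrinkage?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the shrinkage model of low-precision training, the gradient at step $k$ is multiplied by an unknown factor $q_k\in[q,1]$. Standard analyses lose a constant factor to this effect. We ask what it costs when the stepsize schedule is chosen optimally, and find that it changes the exponent of convergence. On smooth convex functions with noiseless gradients, the best worst-case error of $n$ predetermined steps is $n^{-p(q)}$ up to logarithmic factors, where
$$p(q)=\log_2\bigl(1+\sqrt{1+q}\bigr).$$
Stepsizes alone therefore accelerate gradient descent for every $q>0$, but reach the silver exponent $\log_2(1+\sqrt2)$ only at $q=1$. The upper bound has no logarithmic loss and gives $O((\kappa/q)^{1/p(q)}\log(1/\epsilon))$ iterations at condition number $\kappa$. For every $q<1$, the silver schedule itself has exponentially large worst-case error, however it is rescaled.

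## 1 Introduction

Yun [1] models a quantized gradient as $q_kg+\varepsilon_k$, where $q_k$ may vary between iterations within a known interval. A nominal stepsize $\mu_k$ then acts as $\mu_kq_k$. Under the classical analysis of SGD this worsens the constants, and [1] recommends larger nominal stepsizes to compensate.

That analysis covers only short steps, whereas the fastest schedules for exact gradient descent use very long ones. The silver schedule [2] reaches error $O(n^{-1.2715})$ by letting some steps overshoot and relying on later steps to repair the damage. Shrinkage can upset this balance, because a long step may be taken in full while the repairing steps are shortened. This raises a question about the model of [1]: what is the best rate that a schedule can guarantee for every sequence $q_k\in[q,1]$?

**Our contribution.** We determine the exponent of this rate for every $q\in(0,1]$.

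> *Fluctuating shrinkage lowers the optimal exponent from $\log_2(1+\sqrt2)$ to $\log_2(1+\sqrt{1+q})$, and no choice of nominal stepsizes recovers the difference.*

For $q<1$, the best results we know of place the exponent between $1$ and $\log_2(1+\sqrt2)$. We improve both bounds until they meet. The main difficulty is the upper bound, which must hold on a whole box of effective stepsizes. We prove it by reducing the analysis to a polyhedral cone with explicit generators.

## 2 Related Works

Acceleration by stepsizes beyond quadratics was established by Altschuler and Parrilo [2, 3] and by Grimmer, Shu and Wang [4]. The composition rules of [5, 6] join two schedules by a step whose value is fixed by an equation. Our rule allows an interval of joining steps and does not need the exact sums of the two schedules. Inequality (3) below is a form, without smoothness terms, of the comparison made at a single join in [6, Lemma 3.5]. We impose it on all pairs of iterates. The resulting cone is a version of the cone of expansive motions of points in convex position, studied by Rote, Santos and Streinu [7]. Lemma 1 adapts their description of its extreme rays, with a direct proof.

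For exact gradients, Ma and Chen [8] introduced lower bounds based on selected long steps, called checkpoints. Jung, Cho and Yun [9] introduced chains of two-coordinate functions and an extremal recursion for choosing checkpoints. Ye and Liu [10] reached the silver exponent by bending the trajectory, and Jeong and Hong [11] obtained the sharp order.

Our lower bound follows the construction of [10] and the recursion of [9]. We replace the circular arc of [10] by a spiral, which gives a loss per checkpoint of the order obtained in [11, (1.7)]. The expression $\log_2(1+\sqrt{1+c})$ already appears in [10], where $c\ge1$ measures the inefficiency of a construction. Here the coefficient is $q\le1$ and belongs to the problem, and we show that the exponent is attained.

**Inexact Gradients.** Vernimmen and Glineur study relative gradient errors, which include shrinkage after rescaling. They analyze constant stepsizes [12], observe numerically that silver steps are fragile, and propose shortening them by a constant factor [13]. Theorem 3 shows that no such factor protects the last iterate at long horizons. Multiplicative errors for random stepsizes on univariate functions are treated in [14]. We know of no earlier rate faster than $1/n$ for general smooth convex functions under fluctuating shrinkage with fixed $q<1$.

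## 3 Problem Setup

**Notation.** Norms are Euclidean, and $C,C_0,C_1$ are positive absolute constants. For $q\in(0,1]$ put
$$\rho=1+\sqrt{1+q},\qquad p=\log_2\rho .$$
Then $\rho=2+q/\rho$ and $1<p<1.272$.

**Problem Setup.** To isolate shrinkage, we set the sampling noise and additive noise of [1] to zero:
$$w_{k+1}=w_k-\mu_kq_k\nabla F(w_k),\qquad 0\le k<n. \tag{1}$$
The schedule $\mu\in[0,\infty)^n$ is deterministic and fixed in advance. It may depend on $n$, $q$ and the smoothness constant $L$. Its worst-case error is
$$\mathcal E_q(\mu)=\sup\frac{F(w_n)-F_*}{L\|w_0-w_*\|^2},$$
where the supremum runs over all dimensions and all instances satisfying Assumptions 1 and 2 below. Rescaling $F$ and $\mu$ lets us fix $L$ at any convenient value. An interval $[q_{\min},q_{\max}]$ reduces to $[q,1]$ with $q=q_{\min}/q_{\max}$.

For $L=1$, our schedules are defined by $r=\lceil3/q^2\rceil$, $U_j=3\rho^j/q$, and
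$$H_0=(\underbrace{1,\dots,1}_{r}),\qquad H_{j+1}=(H_j,\;U_j/\rho,\;H_j). \tag{2}$$
The choice of $\rho$ comes from a balance. Suppose two blocks, each guaranteeing error of order $1/U$, are joined by a nominal step $b$. If that step is shrunk, the guaranteed progress is $2U+qb$. If it is taken in full, overshooting limits the guarantee to $U^2/b$. Both quantities equal $\rho U$ at $b=U/\rho$.

## 4 Theoretical Analysis

All proofs are in the Appendix.

**Assumption 1 (Smooth convex objective).** $F$ is convex, has an $L$-Lipschitz gradient, and has a minimizer $w_*$ with value $F_*$.

**Assumption 2 (Bounded shrinkage).** $q_k\in[q,1]$ for every $k$. The factors may depend arbitrarily on the trajectory.

Lemmas 1–3 concern a fixed sequence $h=(h_0,\dots,h_{n-1})$ of positive effective stepsizes, with $L=1$. Put $\tau_k=\sum_{i<k}h_i$. Let $\mathcal K$ be the cone of real vectors $(P_k,f_k)_{k=0}^n$ satisfying $f_k\ge0$ for all $k$ and
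$$P_k-P_j\le(\tau_k-\tau_j)(f_j+f_k)\qquad(j<k). \tag{3}$$

**Lemma 1.** Up to adding a constant to all $P_k$, every element of $\mathcal K$ is a nonnegative combination of the following vectors.

- **(a)** For $0\le i<n$: take $f=0$, with $P_l=0$ for $l\le i$ and $P_l=-1$ for $l>i$.
- **(b)** For an index $k$ and a nonempty interval $I\subset\{0,\dots,n\}$ that begins at $k+1$ or ends at $k-1$: take $f_l=|\tau_l-\tau_k|$ and $P_l=(\tau_l-\tau_k)|\tau_l-\tau_k|$ on $I$, and zero elsewhere.

Call step $i$ *short* if $h_i\le1$ and *long* otherwise. For $z=(z_0,\dots,z_n)\ge0$ define
$$(\sigma_i(z),\,t_i)=\begin{cases}(z_{i+1}/h_i,\ \tau_i)&\text{if step $i$ is short},\\ (z_i/h_i,\ \tau_{i+1})&\text{if step $i$ is long}.\end{cases}$$
We call $z$ *admissible* if

- **(A1)** $z_i\le z_{i+1}$ for every short step $i$;
- **(A2)** $z_k\le\sigma_i(z)\,|\tau_k-t_i|$ for all $i,k$, except when $k\le i$ and steps $k,\dots,i$ are all short.

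For $U\ge1$, we call $h$ *$U$-certified* if there are admissible $z,y$ such that, for all $i,k$,

- **(C1)** $z_n=U$, $\ z_k\le\min\{U,\tau_k\}$, and $\sigma_i(z)\ge1$;
- **(C2)** $y_n=1$, $\ y_k\le1$, and $\sigma_i(y)\ge1/(1+t_i)$.

The vector $z$ proves convergence. The vector $y$ is needed only to join sequences.

**Lemma 2.** If $h$ is $U$-certified, then under Assumption 1 the iterates $w_{i+1}=w_i-h_i\nabla F(w_i)$ satisfy
$$\|w_n-w_*\|^2+U^2\|\nabla F(w_n)\|^2\le\|w_0-w_*\|^2 .$$

**Lemma 3.** (i) A sequence of short steps with sum at least $U\ge1$ is $U$-certified.

(ii) If $A$ is $U_A$-certified, $B$ is $U_B$-certified and $1<b\le\min\{U_A,U_B\}$, then $(A,b,B)$ is $U$-certified with
$$U=\min\{U_A+b+U_B,\ U_AU_B/b\}.$$

The next two lemmas give the lower bound.

**Lemma 4.** There is a constant $C_0$ such that the following holds with $\varphi(s)=s+C_0s/\log s$. From a sequence of $n$ nonnegative effective stepsizes, select $k\ge0$ steps, of sizes $b_1,\dots,b_k>1$ in order. Suppose the $k+1$ possibly empty runs of remaining steps have sums at most $s_0,\dots,s_k$, where each $s_m\ge e^{4\pi}$. Then some instance with $L=2$ and $\|w_0-w_*\|=1$ has
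$$F(w_n)-F_*\ge\frac1{8s_k}\prod_{m=1}^k\left(\frac{b_m-1}{\varphi(s_{m-1})}\right)^2 .$$

Put $C_1=(1+C_0)^2$, $\Gamma=2C_1$, $u_*=e^{4\pi+4\Gamma}$, and $\Psi(u)=u^{1/p}(\log u)^{-\Gamma}$. On $[u_*,\infty)$, the function $\varphi$ is increasing and concave. Since $1/p>3/4$, the function $\Psi(u)/\sqrt u$ is also increasing there.

**Lemma 5.** Let $u_0,\dots,u_n\ge u_*$ and $\beta_0,\dots,\beta_{n-1}\ge0$. For $T\subset\{0,\dots,n-1\}$, delete the entries $q\beta_i$ with $i\in T$ from the list
$$u_0,\ q\beta_0,\ u_1,\ \dots,\ q\beta_{n-1},\ u_n,$$
and let $s_0,\dots,s_{|T|}$ be the sums of the resulting pieces. Define
$$\operatorname{cost}(T)=\prod_m\varphi(s_m)\Big/\prod_{i\in T}\beta_i\ \in(0,\infty].$$
Then $\min_T\operatorname{cost}(T)\le\varphi(S)$, where $S\ge u_*$ solves $\Psi(S)=\sum_l\Psi(u_l)$.

**Theorem 1 (Acceleration under Shrinkage).** For every $q\in(0,1]$ and $n\ge1/q$, there is an explicit schedule such that, under Assumptions 1 and 2,
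$$\|w_n-w_*\|^2+\left(\frac{q\,n^p}{10L}\right)^2\|\nabla F(w_n)\|^2\le\|w_0-w_*\|^2. \tag{4}$$
In particular,
$$\mathcal E_q(\mu)\le\frac5{q\,n^{p}}.$$
If $F$ is also $c$-strongly convex and $\kappa=L/c$, then each repetition of the schedule of length $\lceil(10\kappa/q)^{1/p}\rceil$ at least halves $\|w-w_*\|^2$.

**Theorem 2 (Convex Objective, Arbitrary Schedule).** For every $q\in(0,1]$, $n\ge1$ and $\mu\in[0,\infty)^n$,
$$\mathcal E_q(\mu)\ge\frac{1}{C\,n^{p}\log^C(n+2)} .$$
Factors $q_k\in\{q,1\}$ fixed in advance suffice for this bound.

**Theorem 3 (Convex Objective, Rescaled Silver Schedule).** Let $q<1$, $a>0$ and $\rho_1=1+\sqrt2$, and let $v(k)$ be the exponent of $2$ in $k$. For $n=2^d-1$, put $\mu_{k-1}=(a/L)(1+\rho_1^{v(k)-1})$ for $1\le k\le n$. There is $\delta=\delta(q,a)>0$ such that $\mathcal E_q(\mu)\ge e^{\delta n}$ for all large $d$.

**Remark (The Role of Fluctuation).** If all $q_k$ equal one unknown $\bar q\in[q,1]$, then (1) is exact gradient descent on the $L$-smooth function $\bar qF$. The silver schedule then loses only a factor $1/q$. The change of exponent is caused by variation of $q_k$ between steps.

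**Comparison with full precision.** Theorems 1 and 2 give the following optimal exponents.

| $q$ | $1$ | $0.9$ | $0.5$ | $0.1$ | $q\to0$ |
|---|---|---|---|---|---|
| $p(q)$ | $1.272$ | $1.250$ | $1.154$ | $1.035$ | $1+q/(4\log2)+O(q^2)$ |

In the noiseless strongly convex case, [1, Theorem 1] gives $O(\kappa q^{-2}\log(1/\epsilon))$ iterations. Theorem 1 gives $O((\kappa/q)^{1/p}\log(1/\epsilon))$, which is sublinear in $\kappa$ for every $q>0$.

## 5 Conclusion

Under shrinkage factors in $[q,1]$, the optimal exponent of predetermined nonnegative stepsizes on smooth convex functions is $\log_2(1+\sqrt{1+q})$. Rescaling the silver schedule does not attain it, but slowing the growth of the long steps to the ratio $1+\sqrt{1+q}$ does. We leave open whether the logarithmic factor in Theorem 2 is needed for $q<1$, and we do not prove a matching strongly convex lower bound. Our upper bound does not cover sampling noise or rounding errors that change the direction of the gradient.

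# Appendix

### Proof of Lemma 1

Arrange $0,1,\dots,n,\infty$ on a circle. For $j<k\le n$, define lengths and slacks by
$$\lambda_{jk}=\tau_k-\tau_j,\qquad D_{jk}=f_j+f_k-\frac{P_k-P_j}{\tau_k-\tau_j},$$
and put $\lambda_{k\infty}=1$, $D_{k\infty}=f_k$ for $0\le k\le n$. The cone $\mathcal K$ is given by $D\ge0$. Call a pair *tight* if its slack is zero.

Any four vertices $a<b<c<d$ satisfy $\lambda_{ac}\lambda_{bd}=\lambda_{ab}\lambda_{cd}+\lambda_{ad}\lambda_{bc}$. Differentiate this identity along $\tau_k\mapsto\tau_k-sP_k$ at $s=0$, and add $f_a+f_b+f_c+f_d$ times the identity, with $f_\infty=0$. This gives
$$\lambda_{ac}\lambda_{bd}(D_{ac}+D_{bd})=\lambda_{ab}\lambda_{cd}(D_{ab}+D_{cd})+\lambda_{ad}\lambda_{bc}(D_{ad}+D_{bc}). \tag{5}$$
Hence, on $\mathcal K$, if both diagonals of a quadrilateral are tight, so are its four sides.

Vector (a) has positive slack exactly on the pairs $j\le i<l\le n$. Vector (b) has positive slack exactly on the pairs with $l\in I$ and $j\notin I\cup\{k\}$. That slack is $|\tau_l-\tau_k||\tau_j-\tau_k|/|\tau_j-\tau_l|$, or $|\tau_l-\tau_k|$ if $j=\infty$. All other slacks vanish.

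Now delete from the circle one vertex and one edge not incident to it. Some listed vector has positive slack exactly between the two remaining arcs. It is of type (a) if the deleted vertex is $\infty$. Otherwise it is of type (b), with $I$ the arc avoiding $\infty$.

Take an element of $\mathcal K$. Suppose first that all edges of the circle are tight. Then $f_0=f_n=0$, and $D_{k-1,k+1}\ge0$ becomes
$$(h_{k-1}+h_k)f_k\le h_kf_{k-1}+h_{k-1}f_{k+1}.$$
So $f$ is convex as a function of $\tau$, nonnegative, and zero at both ends. Thus $f=0$ and $P$ is constant.

Otherwise, list the vertices cyclically as $v_1,\dots,v_N$ with $(v_1,v_N)$ not tight. Let $b$ be the largest index with $(v_1,v_b)$ tight, or $b=2$ if there is none. Then $1<b<N$. No pair $(v_a,v_c)$ with $a<b<c$ is tight. For $a=1$ this follows from the choice of $b$. For $a>1$, tightness and (5) would make $(v_1,v_c)$ tight.

Take the listed vector for the vertex $v_b$ and the edge $(v_N,v_1)$, and subtract its largest multiple that keeps all slacks nonnegative. Tight pairs stay tight, and at least one new pair becomes tight. After finitely many repetitions we reach the first case. ∎

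### Proof of Lemma 2

For neighboring indices $k,l$, define the linear forms
$$E_{k,l}=\frac{P_l-P_k-2f_k(\tau_l-\tau_k)}{(\tau_l-\tau_k)^2}.$$
Put $E_{n,n+1}=0$ and $J_k=E_{k,k+1}-E_{k,k-1}$ for $1\le k\le n$. We claim that
$$P_n-P_0\ge\sum_{l=1}^nz_l^2J_l\qquad\text{on }\mathcal K. \tag{6}$$
Both sides are unchanged by adding a constant to $P$, so it suffices to check the vectors of Lemma 1. Note that $z_0=0$ by (C1).

For type (a), (6) reads $-1\ge-(z_i^2+z_{i+1}^2)/h_i^2$. This holds because $\sigma_i(z)\ge1$.

For type (b), $E=0$ between neighbors outside $I$. Between neighbors in $I\cup\{k\}$, we have $E=1$ if $I$ lies to the right of $k$ and $E=-1$ if it lies to the left. There are three cases.

- If $I=\{0,\dots,k-1\}$, then (6) reads $\tau_k^2\ge z_k^2$, which holds by (C1).
- If $I=\{k+1,\dots,n\}$, then (6) reads $(\tau_n-\tau_k)^2\ge z_k^2-z_n^2$, which holds by (C1).
- Otherwise $I=\{i+1,\dots,k-1\}$ or $I=\{k+1,\dots,i\}$ with $0\le i<n$. In both cases (6) reads
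$$0\ge z_k^2-\frac{z_i^2(\tau_k-\tau_{i+1})^2+z_{i+1}^2(\tau_k-\tau_i)^2}{h_i^2}.$$
One of the two subtracted terms is $\sigma_i(z)^2(\tau_k-t_i)^2$, so (A2) gives the inequality. In the exceptional case of (A2), (A1) gives $z_k\le z_i\le z_i(\tau_{i+1}-\tau_k)/h_i$ instead.

This proves (6). We apply it to the trajectory, with
$$g_k=\nabla F(w_k),\qquad f_k=F(w_k)-F_*,\qquad P_k=\sum_{i<k}\bigl(2h_if_i-h_i^2\|g_i\|^2\bigr).$$
Expanding each update and using convexity gives, for every point $u$ and all $j<k$,
$$\|w_k-u\|^2-\|w_j-u\|^2\le2(\tau_k-\tau_j)(F(u)-F_*)-(P_k-P_j).$$
Adding the cases $u=w_j$ and $u=w_k$ yields (3), so $(P,f)\in\mathcal K$. The case $u=w_*$ yields
$$\|w_n-w_*\|^2+P_n-P_0\le\|w_0-w_*\|^2. \tag{7}$$

If step $k-1$ is long, (A2) forces $z_k=0$. If it is short, the standard inequality for $1$-smooth convex functions gives, as in [15],
$$f_{k-1}-f_k\ge h_{k-1}\langle g_k,g_{k-1}\rangle+\tfrac12\|g_k-g_{k-1}\|^2\ge\tfrac12h_{k-1}\bigl(\|g_{k-1}\|^2+\|g_k\|^2\bigr).$$
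In that case
$$-E_{k,k-1}=2(f_{k-1}-f_k)/h_{k-1}-\|g_{k-1}\|^2\ge\|g_k\|^2.$$
Also $E_{k,k+1}=-\|g_k\|^2$ for $k<n$. Hence $z_k^2J_k\ge0$ for $k<n$, and $z_n^2J_n\ge U^2\|g_n\|^2$. Combining (6) and (7) completes the proof. ∎

### Proof of Lemma 3

(i) Take $z_k=\min\{\tau_k,U\}$ and $y_k=1$. Conditions (A1), (C1) and (C2) follow from $h_i\le1\le U$. Condition (A2) concerns only $k\ge i+1$. It is immediate for $y$, and for $z$ we have
$$z_k\le z_{i+1}+(\tau_k-\tau_{i+1})\le\sigma_i(z)(\tau_k-\tau_i).$$

(ii) Each admissibility condition bounds one coordinate by a nonnegative multiple of another. Admissible vectors are therefore closed under positive scaling and coordinatewise maxima and minima. Each $\sigma_i$ commutes with these operations.

Let the joining step have index $m$. Index the vectors $z^A,y^A$ by $0,\dots,m$ and $z^B,y^B$ by $m+1,\dots,n$. Times within $B$ are measured from $\tau_{m+1}=\tau_m+b$. We have $U\ge\max\{U_A,U_B\}$, and $\theta=U/U_B$ lies in $[1,U_A/b]$. On $A$ put $y=y^A$ and $z=z^A$. On $B$ put
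$$y=\min\{y^B,\ z^B/b\},\qquad z=\max\{\theta z^B,\ U_A\,y\}.$$

For $i>m$, we have $\sigma_i(y)\ge\min\{1/(1+t_i-\tau_{m+1}),\,1/b\}$. Also $\sigma_m(y)=1/b$ and $\sigma_m(z)=U_A/b$. Since $b>1$, it follows that
$$\sigma_i(y)\ge\frac1{t_i-\tau_m},\qquad\sigma_i(z)\ge\frac{U_A}{t_i-\tau_m}\qquad(i\ge m). \tag{8}$$
For $k>m$, we have $\theta z_k^B\le(\theta-1)U_B+\tau_k-\tau_{m+1}$, while $(\theta-1)U_B\le U_A+b$ and $y_k\le1$. Thus
$$z_k\le U_A+\tau_k-\tau_m\qquad(k>m). \tag{9}$$

Condition (A1), and condition (A2) within $A$ or within $B$, are inherited. Three cases of (A2) remain.

- **$k\le m\le i$.** Use (8) together with $y_k\le1$, $z_k\le U_A$ and $|\tau_k-t_i|\ge t_i-\tau_m$.
- **$i=m<k$.** Both $y_k$ and $z_k/U_A$ are at most $z_k^B/b\le(\tau_k-t_m)/b$.
- **$i<m<k$.** Applying (A2) in $A$ at index $m$ gives $\sigma_i(y)(\tau_k-t_i)\ge y_m=1\ge y_k$. With $\sigma_i(z)\ge1$ and (9), it also gives $\sigma_i(z)(\tau_k-t_i)\ge U_A+\tau_k-\tau_m\ge z_k$.

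Condition (C2) follows from (8) and $y_n=\min\{1,U_B/b\}=1$. For (C1), we have $z_k\le U=z_n$, and (9) with $U_A\le\tau_m$ gives $z_k\le\tau_k$. Finally, $\sigma_m(z)=U_A/b\ge1$ and $\sigma_i(z)\ge\theta\ge1$ for $i>m$. ∎

### Proof of Theorem 1

Take $L=1$. We show by induction that every shrunk version of the schedule $H_j$ in (2) is $U_j$-certified. For $j=0$, the steps are short and sum to at least $qr\ge U_0$, so Lemma 3(i) applies.

In $H_{j+1}$, the effective middle step satisfies $1<qU_j/\rho\le b\le U_j/\rho$. Therefore
$$2U_j+b\ge(2+q/\rho)U_j=U_{j+1},\qquad U_j^2/b\ge U_{j+1}.$$
The proof of Lemma 3(ii) uses only that $U$ lies between $\max\{U_A,U_B\}$ and the stated minimum. It thus applies with $U=U_{j+1}$, which completes the induction.

For the constants, $\rho/2\le1+q/4$ gives $p-1\le q/(4\log2)$. Since $q\log(1/q)\le1/e$, we obtain $q^{-2(p-1)}\le4/3$.

The schedule $H_j$ has $(r+1)2^j-1$ steps, and $r+1\le5/q^2$. If $n\ge r$, use the longest $H_j$ that fits, followed by zero steps. Then $2^j\ge nq^2/10$, and $10^p<19$ gives
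$$U_j\ge\frac3q\left(\frac{nq^2}{10}\right)^p\ge\frac{q\,n^p}{10}.$$
If $1/q\le n<r$, use $n$ unit steps. Every shrunk version is $qn$-certified, and $n^{p-1}\le(3/q^2)^{p-1}<2$. In both cases Lemma 2 gives (4).

The bound on $\mathcal E_q$ follows from $F(w_n)-F_*\le\|\nabla F(w_n)\|\,\|w_n-w_*\|$ and the arithmetic–geometric mean inequality. Under strong convexity, substitute $\|\nabla F(w_n)\|\ge c\|w_n-w_*\|$ into (4). The stated length is at least $1/q$ because $q^{1-p}\le10$. ∎

### Proof of Lemma 4

**One run.** Let $h_0,\dots,h_{N-1}\ge0$ have sum at most $s$, where $s\ge e^{4\pi}$, and let $h_N=b>1$. We construct a convex $1$-smooth function $\Phi:\mathbb R^2\to[0,\infty)$ and a threshold $\ell>0$ with two properties:

1. $\Phi(X,Y)=0$ when $X\le0\le Y$, and $\partial_Y\Phi(X,Y)=0$ when $Y\ge\ell$.
2. Gradient descent from $(1,0)$ has $X_j\ge0$ and $0\le Y_j\le\ell$ for $j\le N$, and $Y_{N+1}-\ell\ge(b-1)/\varphi(s)$.

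Identify $\mathbb R^2$ with $\mathbb C$. Put $\epsilon=4\pi/\log s\le1$, $\theta_1=\pi/2-\epsilon$, and
$$K=\{\varrho e^{\mathrm i\theta}:\ 0\le\theta\le\theta_1,\ 0\le\varrho\le e^{-\epsilon\theta}\}.$$
This compact set is convex. Indeed, $\varrho\,u(\theta)$ is convex on a convex sector whenever $u+u''\ge0$, and here $u=e^{\epsilon\theta}$.

Let $Q(\xi)=\max_{g\in K}(\langle g,\xi\rangle-|g|^2/2)$. This function is nonnegative, convex and $1$-smooth, and its gradient is the projection $\Pi_K$. Since $[0,1]\times\{0\}\subset K\subset[0,1]\times[0,\infty)$, the projection is real whenever $\operatorname{Im}\xi\le0$.

Set $\xi_N=e^{(\mathrm i-\epsilon)\theta_1}\in K$ and work backward. Brouwer's theorem gives a fixed point $g_j$ of $g\mapsto\Pi_K(\xi_{j+1}+h_jg)$ on $K$. Put $\xi_j=\xi_{j+1}+h_jg_j$. This is a gradient descent trajectory for $Q$, with $\xi_{N+1}=(1-b)\xi_N$. Up to index $N$, both coordinates are positive and nonincreasing, and $\operatorname{Re}\xi_0\le1+s$. We claim that
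$$\operatorname{Im}\xi_0\le4e^{\pi/\epsilon}=4s^{1/4}. \tag{10}$$

This is clear if $|\xi_0|\le4$. Otherwise follow the polygonal path $Re^{\mathrm i\psi}$ through the $\xi_j$ until $R=4$. Since $0<\psi<\pi/2$, it suffices to show that $\log(R\sin\psi)+2\psi/\epsilon$ is nondecreasing on this portion.

If $g_j$ is real, then $R\sin\psi$ is constant during step $j$ and $\psi$ is nondecreasing. Otherwise write $g_j=\varrho e^{\mathrm i\theta}$ with $\varrho,\theta>0$, and let $\gamma=\psi-\theta$. The set $K$ contains $0$ and $e^{(\epsilon-\mathrm i)t}g_j$ for small $t>0$. The projection property therefore gives
$$\langle\xi_j-g_j,g_j\rangle\ge0,\qquad\langle\xi_j-g_j,(\epsilon-\mathrm i)g_j\rangle\le0.$$
At the start of the step, these say that $\sin\gamma\ge\epsilon(\cos\gamma-\varrho/R)\ge0$. If $\cos\gamma\ge1/2$, then $\varrho/R\le1/4$ gives $\tan\gamma\ge\epsilon/2$. If $\cos\gamma<1/2$, the same bound is immediate.

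During the step, $\dot R=-\varrho\cos\gamma$ and $R\dot\psi=\varrho\sin\gamma$. So $\gamma$ increases, and $2\dot\psi/\epsilon\ge-\dot R/R$. Since $\sin\psi$ also increases, (10) follows.

Now put $\Delta=\operatorname{Im}\xi_0\tan\theta_1$, $\ \eta=1/(\Delta+\operatorname{Re}\xi_0)$, $\ \ell=\eta\operatorname{Im}\xi_0$, and
$$\Phi(X,Y)=\eta^2Q\bigl(X/\eta-\Delta,\ (\ell-Y)/\eta\bigr).$$
If $X\le0\le Y$, the argument of $Q$ has nonpositive inner product with every $g\in K$, so $\Phi=0$. If $Y\ge\ell$, its imaginary part is nonpositive, so $\partial_Y\Phi=0$. This is property 1.

The change of variables maps the trajectory from $(1,0)$ to $(\xi_j)$, which gives the bounds on $X_j$ and $Y_j$. By (10) and $\tan\theta_1\le1/\epsilon$,
$$Y_{N+1}-\ell=\eta(b-1)e^{-\epsilon\theta_1}\cos\epsilon\ \ge\ \frac{(b-1)e^{-\pi\epsilon/2}\cos\epsilon}{1+s+4s^{1/4}/\epsilon}\ \ge\ \frac{b-1}{\varphi(s)}$$
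for an absolute $C_0$. This is property 2.

**The chain.** We link the runs as in [10]. For the $m$-th selected step and the run before it, let $\Phi_m$, $\hat\ell_m$ and $\chi_m\ge(b_m-1)/\varphi(s_{m-1})$ be the function, threshold and final excess $Y_{N+1}-\ell$ constructed above. Put
$$a_1=1,\quad\ell_1=0,\quad a_{m+1}=a_m\chi_m,\quad\ell_{m+1}=a_m\hat\ell_m,\quad\delta=\frac{a_{k+1}}{2s_k}.$$
On $\mathbb R^{k+1}$ define
$$F(w)=\sum_{m=1}^ka_m^2\,\Phi_m\!\left(\frac{w^{(m)}-\ell_m}{a_m},\frac{w^{(m+1)}}{a_m}\right)+\max_{0\le g\le\delta}\left(g\,(w^{(k+1)}-\ell_{k+1})-\frac{g^2}2\right).$$
Every term is nonnegative, convex and $1$-smooth, and each coordinate appears in at most two terms. So $F$ is $2$-smooth. It vanishes at $w_*=0$. Start from the first unit vector.

Suppose the run before the $m$-th selected step begins with $w^{(m)}=\ell_m+a_m$ and all later coordinates zero. By property 1, while $w^{(m)}\ge\ell_m$ and $w^{(m+1)}\le\ell_{m+1}$, only term $m$ moves the coordinates numbered $m$ or higher. By property 2, these inequalities hold at every gradient evaluation up to and including the selected step. That step leaves $w^{(m+1)}=\ell_{m+1}+a_{m+1}$, so the hypothesis passes to the next run.

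In the last run, $w^{(k+1)}$ decreases with constant gradient $\delta$, and its excess over $\ell_{k+1}$ stays at least $a_{k+1}/2\ge\delta$. Hence
$$F(w_n)\ge\frac{\delta a_{k+1}}2-\frac{\delta^2}2\ge\frac{a_{k+1}^2}{8s_k}.\qquad∎$$

### Proof of Lemma 5

We use induction on $n$. The case $n=0$ is an equality.

The function $V(\beta)=\min_T\operatorname{cost}(T)$ is positive and continuous on $[0,\infty)^n$. The choice $T=\{i:\beta_i\ge1\}$ shows that it tends to zero at infinity. We may therefore assume that $\beta$ maximizes $V$. Call $T$ *optimal* if its cost equals $V(\beta)$.

Adding an index $i$ with $\beta_i>0$ to $T$ splits one piece into two, with sums $A$ and $B$. It multiplies the cost by
$$\frac{\varphi(A)\varphi(B)}{\beta_i\,\varphi(A+q\beta_i+B)}.$$
This factor is strictly increasing in $A$ and in $B$, because $\log\varphi$ is strictly concave. Enlarging $T$ can only decrease $A$ and $B$, and passing from the empty set to a nonempty set decreases one of them strictly. So, for sets of finite cost,
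$$\operatorname{cost}(T\cup T')\operatorname{cost}(T\cap T')\le\operatorname{cost}(T)\operatorname{cost}(T'),$$
with strict inequality when $T,T'$ are disjoint and nonempty. Thus intersections of optimal sets are optimal, and any two nonempty optimal sets meet.

Since $\beta$ maximizes $V$, no sufficiently small perturbation can raise the cost of every optimal set. This has three consequences.

- The empty set is optimal. Otherwise some $i$ lies in every optimal set, and we could decrease $\beta_i$.
- Some nonempty set is optimal. Otherwise we could increase $\beta_0$.
- The intersection of all nonempty optimal sets, which is itself nonempty and optimal, is a singleton. If it contained $i\ne j$ with $\beta_i\ge\beta_j$, we could replace these values by $\beta_i+t+t^3$ and $\beta_j-t$. For small $t>0$, this raises their sum and lowers their product.

Let the singleton be $\{i\}$, with pieces of sums $A\le B$, and put $Z=A+q\beta_i+B$. Then
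$$V(\beta)=\varphi(Z)=\varphi(A)\varphi(B)/\beta_i. \tag{11}$$
Because $\{i\}$ is optimal, $\varphi(A)$ and $\varphi(B)$ are the minimum costs of the two sublists. By induction, $\Psi(A)+\Psi(B)\le\sum_l\Psi(u_l)$. It remains to show that $\Psi(Z)\le\Psi(A)+\Psi(B)$.

Put $Z_0=(A^{1/p}+B^{1/p})^p$ and $x=(B/A)^{1/p}$. By Cauchy–Schwarz and $(1+tx)(1+t/x)\ge(1+t)^2$,
$$\Bigl(\frac{Z_0}A-1\Bigr)\Bigl(\frac{Z_0}B-1\Bigr)=p^2\int_0^1(1+tx)^{p-1}dt\int_0^1(1+t/x)^{p-1}dt\ \ge\ (2^p-1)^2=1+q.$$
Equivalently, $A+B+qAB/Z_0\le Z_0$.

By (11), $\beta_i\le(AB/Z)(1+C_1/\log A)$, so $Z\le A+B+qAB/Z+C_1A/\log A$. If $Z\ge Z_0$, this gives
$$Z\le Z_0+C_1A/\log A,$$
and the same bound is trivial if $Z<Z_0$. Concavity of $u^{1/p}$ and $Z_0\ge A$ now yield
$$Z^{1/p}\le B^{1/p}+A^{1/p}(1+C_1/\log A).$$
Finally, $Z\ge B$, and $Z\ge2A$ gives
$$(\log Z)^\Gamma\ge(\log A)^\Gamma\left(1+\frac{\Gamma\log2}{\log A}\right)\ge(\log A)^\Gamma\left(1+\frac{C_1}{\log A}\right).$$
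Dividing the bound on $Z^{1/p}$ by $(\log Z)^\Gamma$ proves $\Psi(Z)\le\Psi(A)+\Psi(B)$. ∎

### Proof of Theorem 2

Take $L=2$ and $\beta_i=\max\{\mu_i-1,0\}$. Let $M\ge u_*$ solve $\Psi(M)=n\Psi(u_*)$. Since $\Psi(u)/\sqrt u$ is increasing, $M\le u_*n^2$ and $\Psi(4M)\ge2\Psi(M)$. Substituting the first bound into $M^{1/p}=n\Psi(u_*)(\log M)^\Gamma$ gives
$$M\le Cn^p\log^C(n+2).$$

Apply Lemma 5 with $u_0=\dots=u_{n-1}=u_*$ and $u_n=M$. It gives a set $T$ of cost at most $\varphi(4M)$, with piece sums $s_0,\dots,s_k$ and $s_k\ge M$.

Choose $q_i=1$ for $i\in T$ and $q_i=q$ otherwise. Selected steps have size $1+\beta_i>1$. Every other step has size at most $1+q\beta_i$, so the $s_m$ bound the sums of the runs. Lemma 4 gives
$$\mathcal E_q(\mu)\ge\frac1{16s_k}\left(\frac{\varphi(s_k)}{\operatorname{cost}(T)}\right)^2\ge\frac{s_k}{16\,\varphi(4M)^2}\ge\frac1{256\,C_1M}.\qquad∎$$

### Proof of Theorem 3

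Take $L=2$ and write $\alpha=a/2$. For an integer $j<d$, select the steps $\mu_{k-1}$ with $2^j\mid k$. Leave them unshrunk, and shrink all other steps by $q$.

Each run then has sum $q\alpha(\rho_1^j-1)\le s:=q\alpha\rho_1^j$, and the $m$-th selected step has size $b_m\ge\alpha\rho_1^{j+v(m)-1}$. Since $\varphi(s)/s\to1$, we can fix $j=j(q,a)$ so large that $s\ge e^{4\pi}$ and
$$\frac{b_m-1}{\varphi(s)}\ge q^{-1/2}\rho_1^{v(m)-1}\qquad\text{for all }m.$$
There are $N=2^{d-j}-1$ selected steps, and $\sum_{m=1}^N(v(m)-1)=-(d-j)$. Lemma 4 gives
$$\mathcal E_q(\mu)\ge\frac{q^{-N}\rho_1^{-2(d-j)}}{16s}.$$
Here $j$ and $s$ are fixed and $N+1=2^{-j}(n+1)$, so the right side grows exponentially in $n$. ∎
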